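\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}
\title{A sharp stepsize threshold for the last iterate of the modified
subgradient extragradient method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.}
The last iterate of the extragradient method has residual $O(N^{-1/2})$ on
monotone Lipschitz variational inequalities, and the known proofs use the same
stepsize in both steps. The modified subgradient extragradient method of Dong,
Gibali and Jiang \cite{DGJ} rescales the second stepsize adaptively, with a
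relaxation factor $\gamma\in(0,2)$, and projects onto a half-space in the
second step.

We determine when the last-iterate rate survives these changes. Let $L$ be the
Lipschitz constant and $\sigma$ the initial stepsize of the line search.
Without constraints, the rate holds if $\sigma L<\min\{1,\sqrt{2/\gamma-1}\}$
and fails by a power of $N$ if $\sigma L$ exceeds this number, although the
method converges on both sides. The proof also gives the last-iterate rate of
the unconstrained extragradient method with two different stepsizes, in the
full range of the second one. With constraints, even linear ones, the rate
fails for all values of the parameters.

\section{Introduction}

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\HH$, and
let $F:\HH\to\HH$ be monotone and $L$-Lipschitz continuous. The variational
inequality (VI) problem asks for $x^*\in C$ with
\begin{equation}\label{VI}
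\ip{F(x^*)}{x-x^*}\ge0\quad\text{for all }x\in C .
\end{equation}
Its classical solver is Korpelevich's \textit{extragradient method} \cite{Kor},
\begin{equation}\label{EG}
y^k=P_C(x^k-\alpha F(x^k)),\qquad x^{k+1}=P_C(x^k-\alpha F(y^k)),
\end{equation}
where $0<\alpha<1/L$. Two changes to the second step are in wide use. The
\textit{subgradient extragradient method} of Censor, Gibali and Reich
\cite{CGR} projects onto a half-space instead of $C$. The \textit{projection
and contraction method} of He \cite{He} and Sun \cite{Sun} uses a different,
adaptive stepsize. Dong, Gibali and Jiang \cite{DGJ} combined both with a line
search of Khobotov's type \cite{Kho}.

\begin{algorithm}\label{MSEM}
\textbf{(The modified subgradient extragradient method)}
Fix $\sigma>0$, $\varrho,\mu\in(0,1)$, $\gamma\in(0,2)$ and $x^0\in\HH$. Given
$x^k$, let $y^k=P_C(x^k-\alpha_kF(x^k))$, where $\alpha_k$ is the largest of
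$\sigma,\sigma\varrho,\sigma\varrho^2,\dots$ for which
\begin{equation}\label{LS}
\alpha_k\|F(x^k)-F(y^k)\|\le\mu\|x^k-y^k\| .
\end{equation}
If $y^k=x^k$, the sequence stays at this solution. Otherwise put
\begin{gather*}
T_k=\{w\in\HH:\ip{x^k-\alpha_kF(x^k)-y^k}{w-y^k}\le0\},\\
d^k=x^k-y^k-\alpha_k(F(x^k)-F(y^k)),\qquad
\rho_k=\ip{x^k-y^k}{d^k}/\|d^k\|^2,\\
x^{k+1}=P_{T_k}(x^k-s_k\alpha_kF(y^k)),\qquad s_k=\gamma\rho_k .
\end{gather*}
\end{algorithm}

Taking $s_k=1$ instead gives the subgradient extragradient method. For all
values of the parameters, it is shown in \cite{DGJ} that Algorithm \ref{MSEM}
converges weakly, and the contraction inequality proved there gives
$\min_{k\le N}\|x^k-y^k\|=O(N^{-1/2})$. Following Cai, Gu and He \cite{CGH},
who analyzed averaged iterates of projection and contraction methods, that
paper recommends $\gamma\in[1,2)$. Its experiments use $\gamma=1.99$.

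Much less is known about the \emph{last} iterate. Define the residual by
$R(x)=\|x-P_C(x-\sigma F(x))\|/\sigma$, so that $R(x)=\|F(x)\|$ when $C=\HH$.
The estimate of interest is
\begin{equation}\label{rate}
R(x^N)\le \frac{KL\|x^0-x^*\|}{\sqrt N}\qquad(N\ge1),
\end{equation}
where $K$ may depend on $L$ and the parameters, but not on $\HH$, $C$, $F$ or
$x^0$. For the extragradient method without constraints, Golowich et al.\
\cite{Gol} obtained this rate assuming a Lipschitz Jacobian, and Gorbunov,
Loizou and Gidel \cite{GLG} removed that assumption. Cai, Oikonomou and Zheng
\cite{COZ} treated general $C$. The last two proofs show that a residual
decreases at every step, and it is observed in \cite{GLG} that equal stepsizes
are crucial for this. The restriction to equal stepsizes is pointed out again
in \cite{GTHG} and remains in \cite{TN}. It excludes the method EG+ of
\cite{DDJ}, as well as the stepsize $\gamma\rho_k\alpha_k$, which for
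$\gamma=1$ has recently been studied as a Polyak-type stepsize \cite{YCGL}.
Shen and K{\i}l{\i}n\c{c}-Karzan \cite{SK} prove last-iterate rates for
adaptive extragradient methods, whose stepsize rules control a second local
Lipschitz quotient besides the one in \eqref{LS}. This leads to the following
question.
\vskip 2mm

\textbf{For which parameters does the modified subgradient extragradient
method keep the last-iterate rate of the extragradient method?}
\vskip 2mm

The answer involves a threshold that does not appear in the convergence theory.

\begin{theorem}\label{main}
Put $\ell^*=\min\{1,\sqrt{2/\gamma-1}\}$ and consider Algorithm \ref{MSEM}.
\begin{itemize}
\item[{\rm(a)}] If $\sigma L<\ell^*$, then \eqref{rate} holds for all solvable
problems with $C=\HH$.
\item[{\rm(b)}] If $\sigma L>\ell^*$, then there are $c,\vartheta>0$ such that,
for every $N\ge1$, some finite-dimensional problem with $C=\HH$ and some $x^0$
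satisfy
\begin{equation}\label{slow}
\min\{R(x^N),R(y^N)\}\ge cL\|x^0-x^*\|\,N^{-1/2+\vartheta}>0 .
\end{equation}
\item[{\rm(c)}] If $C$ is allowed to be a linear subspace, then the conclusion
of {\rm(b)} holds for every value of $\sigma L>0$.
\end{itemize}
The same statements hold for the subgradient extragradient method, with
$\ell^*=1$.
\end{theorem}

For $\gamma=1.99$ the threshold is about $0.071$. Part (a) follows from a more
general result, Theorem \ref{upper}, in which both stepsizes may vary
arbitrarily within given bounds. As far as we know, this is the first proof of
\eqref{rate} with unequal stepsizes for general monotone Lipschitz mappings.
It also yields a safeguard that restores the rate for every $\gamma\in(0,2)$
when $C=\HH$ and $\sigma L<1$. Part (c), compared with \cite{COZ}, shows that
replacing $C$ by $T_k$ has a price in the worst case.

The threshold has the following explanation. A slowly converging orbit looks
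locally like a uniform translation plus a fluctuation. If the fluctuation is
small, then \eqref{LS} and $\rho_k$ see only the translation, so
$\alpha_k=\sigma$ and $\rho_k\approx1$. The fluctuation therefore moves with
stepsizes close to $\sigma$ and $\gamma\sigma$. Below the threshold these
stepsizes damp it. Above the threshold it can persist, and it then creates
slack in the monotonicity inequalities which lets the residual grow.

Section \ref{sec:pre} collects three tools. Section \ref{sec:up} proves part
(a), Section \ref{sec:low} proves parts (b) and (c), and Section \ref{sec:fin}
lists what remains open.

\section{Preliminaries}\label{sec:pre}

The first lemma is the computation behind the lower bound on $\rho_k$.

\begin{lemma}\label{disc}
Let $0<\ell<1$ and let $A,B\in\HH$ satisfy $\|A-B\|\le\ell\|A\|$ and
$\ip{A-B}{A}\ge0$. Then
\[
\|B\|^2\le(1+\ell^2)\ip AB\qquad\text{and}\qquad(1-\ell)\|A\|^2\le\ip AB .
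\]
\end{lemma}

\textit{Proof.} The second inequality follows from the Cauchy--Schwarz
inequality. The first follows from the identity
\[
(1+\ell^2)\ip AB-\|B\|^2=\ell^2\|A\|^2-\|A-B\|^2+(1-\ell^2)\ip{A-B}{A}.
\quad\Box
\]

\begin{definition}
A triple $(p,u,\varepsilon)$ is an \texttt{average} of $F$ if, for finitely
many points $y_j$ and weights $\pi_j\ge0$ with sum one,
\[
p=\sum_j\pi_jy_j,\qquad u=\sum_j\pi_jF(y_j),\qquad
\varepsilon=\sum_j\pi_j\ip{F(y_j)}{y_j}-\ip up .
\]
\end{definition}

The next lemma is known. It combines the transportation formula of Burachik,
Sagastiz\'abal and Svaiter \cite{BSS} with an estimate of Monteiro and Svaiter
\cite{MS}.

\begin{lemma}\label{avg}
Let $(p,u,\varepsilon)$ be an average of a monotone $L$-Lipschitz mapping
$F:\HH\to\HH$. Then:
\begin{itemize}
\item[{\rm(i)}] $\ip{F(x)-u}{x-p}\ge-\varepsilon$ for all $x\in\HH$;
\item[{\rm(ii)}] $\|F(p)-u\|^2\le4L\varepsilon$, and in particular
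$\varepsilon\ge0$;
\item[{\rm(iii)}] for $y\in\HH$, $\theta\in[0,1]$ and
$m=\ip{F(y)-u}{y-p}+\varepsilon$, the triple
\[
\big(p+\theta(y-p),\ u+\theta(F(y)-u),\
(1-\theta)^2\varepsilon+\theta(1-\theta)m\big)
\]
is an average of $F$.
\end{itemize}
\end{lemma}

\textit{Proof.} For (i), add the inequalities $\ip{F(x)-F(y_j)}{x-y_j}\ge0$
with weights $\pi_j$. For (ii), put $g=F(p)-u$ and $x=p-g/(2L)$ in (i), which
gives $-\varepsilon\le\|g\|^2/(4L)-\|g\|^2/(2L)$. For (iii), give the weights
$(1-\theta)\pi_j$ to the $y_j$ and the weight $\theta$ to $y$, and expand.
$\Box$
\vskip 2mm

Our examples use the following standard interpolation device; see \cite{RTBG}.

\begin{lemma}\label{ext}
Let $\kappa>0$ and let $G$ map a subset of $\HH$ to $\HH$. Suppose that for any
two points $p,p'$ of this subset, with $\Delta p=p-p'$ and
$\Delta G=G(p)-G(p')$,
\begin{equation}\label{Phi}
\Phi:=2\kappa\ip{\Delta G}{\Delta p}-\|\Delta G\|^2
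=\kappa^2\|\Delta p\|^2-\|\Delta G-\kappa\Delta p\|^2\ge0 .
\end{equation}
Then $G$ has a monotone $2\kappa$-Lipschitz extension to $\HH$.
\end{lemma}

\textit{Proof.} The mapping $G-\kappa\,\mathrm{Id}$ is $\kappa$-Lipschitz. By
the Kirszbraun--Valentine theorem \cite{Val} it has a $\kappa$-Lipschitz
extension to $\HH$. Add $\kappa\,\mathrm{Id}$ to that extension. $\Box$

\section{The Last Iterate with Two Different Stepsizes}\label{sec:up}

In this section $C=\HH$. Then $T_k=\HH$ and $d^k=\alpha_kF(y^k)$, so Algorithm
\ref{MSEM} is an instance of the following scheme.

\begin{algorithm}\label{two}
\textbf{(The extragradient method with two stepsizes)}
\[
y^k=x^k-\alpha_kF(x^k),\qquad x^{k+1}=x^k-s_k\alpha_kF(y^k).
\]
\end{algorithm}

We write
\[
a^k=F(x^k),\quad b^k=F(y^k),\quad e^k=a^k-b^k,\quad
\tau_k=s_k\alpha_k,\quad \rho_k=\frac{\ip{a^k}{b^k}}{\|b^k\|^2},
\]
with $\rho_k=1$ if $a^k=0$.

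\subsection{Convergence Analysis}

We work under two conditions.

\begin{condition}\label{c1}
The mapping $F$ is monotone and $L$-Lipschitz on $\HH$ and has a zero $x^*$.
\end{condition}

\begin{condition}\label{c2}
There are $\ell,\delta\in(0,1)$ such that, for all $k$,
\[
\delta\le\alpha_kL\le\ell,\qquad \delta\le s_k\le(2-\delta)\hat\rho_k,\qquad
\hat\rho_k:=\begin{cases}\rho_k,&\rho_k\ge1,\\ 1/(1+\ell^2),&\rho_k<1.\end{cases}
\]
\end{condition}

In the lemmas we rescale $F$ and $\alpha_k$ so that $L=1$. The letters $K$ and
$c$ denote positive constants that depend only on $\ell$ and $\delta$ and may
change from line to line. We begin with the usual contraction estimate.

\begin{lemma}\label{fejer}
We have $1/(1+\ell^2)\le\hat\rho_k\le\rho_k\le1/(1-\ell)$ and
$\delta^2\le\tau_k\le2/(1-\ell)$. Moreover,
$\sum_k\|a^k\|^2\le K\|x^0-x^*\|^2$.
\end{lemma}

\textit{Proof.} Since $x^k-y^k=\alpha_ka^k$, Lemma \ref{disc} applies to
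$(a^k,b^k)$, and $(1-\ell)\|a^k\|\le\|b^k\|\le2\|a^k\|$. This gives the bounds
on $\rho_k$, and hence those on $\tau_k$. From $\ip{b^k}{y^k-x^*}\ge0$ we get
\[
\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-s_k\alpha_k^2(2\rho_k-s_k)\|b^k\|^2 .
\]
As $2\rho_k-s_k\ge\delta/2$, summation completes the proof. $\Box$
\vskip 2mm

To separate translation from fluctuation, we compare the orbit with a moving
average of its own past. Moving reference points are used for the last iterate
of the subgradient method by Zamani and Glineur \cite{ZG}; here the values of
$F$ are averaged as well.

Fix a memory length $\lambda\ge4/(1-\ell)$ and put
\[
\theta_k=\frac{\tau_k}{\lambda+\alpha_k}\le\frac12 .
\]
Start from $(p^0,u^0,\varepsilon_0)=(x^0,a^0,0)$, and obtain
$(p^{k+1},u^{k+1},\varepsilon_{k+1})$ from $(p^k,u^k,\varepsilon_k)$ by Lemma
\ref{avg}(iii) with $y=y^k$ and $\theta=\theta_k$. Set
\begin{gather*}
A^k=a^k-u^k,\qquad B^k=b^k-u^k,\qquad f^k=x^k+\lambda u^k-p^k,\\
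m_k=\ip{B^k}{y^k-p^k}+\varepsilon_k\ge0 .
\end{gather*}
Then $A^k-B^k=e^k$, $f^0=\lambda a^0$, and
\begin{gather}
y^k-p^k=-(\lambda+\alpha_k)u^k-\alpha_kA^k+f^k,\label{yp}\\
u^{k+1}=u^k+\theta_kB^k,\qquad
\varepsilon_{k+1}=(1-\theta_k)^2\varepsilon_k+\theta_k(1-\theta_k)m_k,\label{rec}\\
f^{k+1}-f^k=-\tau_kb^k+\lambda\theta_kB^k-\theta_k(y^k-p^k)
=\theta_k(\alpha_ke^k-f^k).\label{frec}
\end{gather}
The last equality is the reason for our choice of $\theta_k$. The next lemma
is a contraction estimate for the fluctuation.

\begin{lemma}\label{lyap}
Let $V_k=\frac\lambda2\|u^k\|^2+\frac34\varepsilon_k$. There is $\lambda_0$,
depending only on $\ell$ and $\delta$, such that for $\lambda\ge\lambda_0$ and
all $k$,
\begin{equation}\label{V}
\lambda(V_{k+1}-V_k)\le\tau_k\Big(\ip{B^k}{f^k}-c\|B^k\|^2-c\|e^k\|^2
+\frac{K}{\sqrt\lambda}\|f^k\|^2\Big).
\end{equation}
\end{lemma}

\textit{Proof.} We drop the index $k$ and put
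$Q=m+\varepsilon+\|B\|^2+\|e\|^2+\|f\|^2$.

\emph{Step 1: the components along $u$.} By \eqref{yp},
\begin{equation}\label{Bu}
(\lambda+\alpha)\ip Bu=\varepsilon-m-\alpha\ip AB+\ip Bf .
\end{equation}
Lemma \ref{avg}(i) at the iterate $x$ gives
$\lambda\ip Au\le\varepsilon+\ip Af$. Since $e=A-B$, it follows that
\begin{equation}\label{long}
|\ip Bu|\le KQ/\lambda,\qquad \ip eu\le KQ/\lambda .
\end{equation}

\emph{Step 2: $F$ hardly changes along $u$.} Let $t=\alpha/(\lambda+\alpha)$
and $z=y+t(p-y)$. By Lemma \ref{avg}(iii) with $\theta=1-t$, the triple
$(z,\,b-tB,\,t^2\varepsilon+t(1-t)m)$ is an average of $F$. Hence, by Lemma
\ref{avg}(ii),
\[
\|F(z)-b\|\le t\|B\|+2\sqrt{tQ}\le K\sqrt{Q/\lambda}.
\]
Define $A'=(x-z)/\alpha$ and $B'=A'-(F(x)-F(z))$. This pair satisfies the
hypotheses of Lemma \ref{disc}. By \eqref{yp},
\[
A'-A=-\frac{\alpha A-f}{\lambda+\alpha},\qquad B'-B=(A'-A)+(F(z)-b),
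\]
and both differences have norm at most $K\sqrt{Q/\lambda}$. Therefore
\begin{equation}\label{AB}
\|B\|^2\le(1+\ell^2)\ip AB+\frac{KQ}{\sqrt\lambda},\qquad
(1-\ell)\|A\|^2\le\ip AB+\frac{KQ}{\sqrt\lambda}.
\end{equation}

\emph{Step 3: the second stepsize.} We claim that
\begin{equation}\label{hat}
\hat\rho\|B\|^2\le\ip AB+KQ/\sqrt\lambda .
\end{equation}
If $\rho<1$, this is contained in \eqref{AB}. Let $\rho\ge1$. By \eqref{long},
\begin{gather*}
\|B\|^2=\|b\|^2-2\ip Bu-\|u\|^2\le\|b\|^2+KQ/\lambda,\\
(\rho-1)\|b\|^2=\ip eb\le\ip eB+KQ/\lambda .
\end{gather*}
As $0\le\rho-1\le K$, we get $(\rho-1)\|B\|^2\le\ip eB+KQ/\lambda$. Adding
$\|B\|^2$ proves \eqref{hat}. Now Condition \ref{c2}, \eqref{hat} and
\eqref{AB} give
\begin{equation}\label{diss}
\ip AB-\frac s2\|B\|^2\ge\frac\delta2\ip AB-\frac{KQ}{\sqrt\lambda}
\ge c(\|B\|^2+\|e\|^2)-\frac{KQ}{\sqrt\lambda}.
\end{equation}

\emph{Step 4: the increment of $V$.} Using \eqref{rec}, \eqref{Bu},
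\eqref{long} and $\lambda\theta\le s\alpha$, we find
\begin{align*}
\tfrac\lambda2(\|u^{k+1}\|^2-\|u\|^2)
&=\theta\big(\lambda\ip Bu+\tfrac{\lambda\theta}2\|B\|^2\big)\\
&\le\theta\big(\varepsilon-m-\alpha(\ip AB-\tfrac s2\|B\|^2)+\ip Bf
+KQ/\lambda\big),\\
\varepsilon_{k+1}-\varepsilon&\le\theta(m-2\varepsilon+KQ/\lambda).
\end{align*}
Since $\varepsilon-m+\frac34(m-2\varepsilon)=-\frac14m-\frac12\varepsilon$,
inequality \eqref{diss} yields
\[
V_{k+1}-V_k\le\theta\big(\ip Bf-c(m+\varepsilon+\|B\|^2+\|e\|^2)
+KQ/\sqrt\lambda\big).
\]
Multiply by $\lambda$. As $|\lambda\theta-\tau|\le\tau/\lambda$, we may replace
$\lambda\theta$ by $\tau$ after increasing $K$. For large $\lambda$, the
negative terms absorb every part of $KQ/\sqrt\lambda$ except the one containing
$\|f\|^2$. This is \eqref{V}. $\Box$
\vskip 2mm

The term $\ip{B^k}{f^k}$ has no sign and need not be small for a given
$\lambda$. An energy increment argument shows that its sum cannot be large for
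many memory lengths at once. For square-summable sequences $g=(g^k)$ and
$h=(h^k)$ in $\HH$, write
\[
[g,h]=\sum_{k\ge0}\tau_k\ip{g^k}{h^k},\qquad |g|=[g,g]^{1/2}.
\]
By Lemma \ref{fejer}, this norm is equivalent to the unweighted one, and $|b|$
and $|e|$ are finite. Note that $e$ does not depend on $\lambda$.

\begin{lemma}\label{scales}
If $\lambda_0$ is chosen large enough, depending only on $\ell$ and $\delta$,
then for $\lambda=\lambda_0$ we have $|e|+|B|+|f|\le K\|a^0\|$.
\end{lemma}

\textit{Proof.} We show the memory length as a subscript and put $E=|e|$. By
\eqref{frec} and convexity,
$\|f^{k+1}\|^2\le(1-\theta_k)\|f^k\|^2+\theta_k\|e^k\|^2$. Summing, and using
$\tau_k/2\le\lambda\theta_k\le\tau_k$, we obtain
\begin{equation}\label{E0}
|f_\lambda|^2\le2E^2+2\lambda^3\|a^0\|^2 .
\end{equation}
The same argument shows that $|u_\lambda|$, and hence $|B_\lambda|$, is finite.
Sum \eqref{V} over $k$, and use $V_k\ge0$, $V_0=\lambda\|a^0\|^2/2$ and
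\eqref{E0}. After enlarging $\lambda_0$, we get
\begin{equation}\label{E1}
c(|B_\lambda|^2+E^2)\le[B_\lambda,f_\lambda]+K\lambda^3\|a^0\|^2
\qquad(\lambda\ge\lambda_0).
\end{equation}
Together with \eqref{E0} and Young's inequality, this implies
\begin{equation}\label{E2}
|B_\lambda|^2+|f_\lambda|^2\le K(E^2+\lambda^3\|a^0\|^2).
\end{equation}
It therefore suffices to prove $E\le K\|a^0\|$. Suppose that
$E>\Lambda^2\|a^0\|$ for some $\Lambda\ge2\lambda_0$. We will show that
$\Lambda\le K$.

For $\lambda_0\le\lambda\le\Lambda$ we have $\lambda^3\|a^0\|^2\le E^2/\lambda$,
so $|B_\lambda|+|f_\lambda|\le KE$. Let $2\lambda_0\le\lambda\le\Lambda$ and put
\[
v=u_{\lambda/2}-u_\lambda=B_\lambda-B_{\lambda/2},\qquad
g^k=\frac{\lambda}{\tau_k}(v^{k+1}-v^k).
\]
By \eqref{rec},
\[
g^k=\frac{\lambda}{\lambda/2+\alpha_k}B^k_{\lambda/2}
-\frac{\lambda}{\lambda+\alpha_k}B^k_\lambda .
\]
Since $2B_{\lambda/2}-B_\lambda=B_\lambda-2v$, we can write
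\begin{equation}\label{dec}
B_\lambda=2v+g+h,\qquad\text{where }|h|\le KE/\lambda\text{ and }|v|+|g|\le KE .
\end{equation}
We have $v^0=0$, $v^k\to0$ and $f_\lambda^k\to0$. Summation by parts and
\eqref{frec} give
\begin{gather*}
[g,v]=-\frac\lambda2\sum_k\|v^{k+1}-v^k\|^2\ge-\frac{KE^2}{\lambda},\\
[g,f_\lambda]=-\lambda\sum_k\ip{v^{k+1}}{f_\lambda^{k+1}-f_\lambda^k}\le K|v|E .
\end{gather*}
The second estimate, \eqref{dec} and \eqref{E1} imply
$cE^2\le K|v|E+KE^2/\lambda$. The first estimate and \eqref{dec} imply
\[
|B_\lambda|^2-|B_{\lambda/2}|^2=2[B_\lambda,v]-|v|^2\ge3|v|^2-KE^2/\lambda .
\]
Hence there is $\lambda_1\ge2\lambda_0$, depending only on $\ell$ and $\delta$,
such that $|v|\ge cE$ and
\[
|B_\lambda|^2\ge|B_{\lambda/2}|^2+cE^2\qquad(\lambda_1\le\lambda\le\Lambda).
\]
If $2^J\lambda_1\le\Lambda$, adding these inequalities over
$\lambda=2\lambda_1,\dots,2^J\lambda_1$ gives
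$cJE^2\le|B_{2^J\lambda_1}|^2\le KE^2$. Thus $J\le K$, and so $\Lambda\le K$.
$\Box$
\vskip 2mm

We can now show that the residual never exceeds a fixed multiple of any of its
earlier values.

\begin{theorem}\label{upper}
Under Conditions \ref{c1} and \ref{c2}, there is $K$, depending only on $\ell$
and $\delta$, such that Algorithm \ref{two} satisfies
\[
\|F(x^N)\|\le K\|F(x^k)\|\quad(0\le k\le N),\qquad
\|F(x^N)\|\le\frac{KL\|x^0-x^*\|}{\sqrt{N+1}} .
\]
Moreover, $\sqrt N\,\|F(x^N)\|\to0$.
\end{theorem}

\textit{Proof.} Take $L=1$ and $\lambda=\lambda_0$. Summing \eqref{V} over
$k<N$ and using Lemma \ref{scales}, we get $V_N\le K\|a^0\|^2$. Hence
\[
\|a^N\|\le\|u^N\|+\|B^N\|+\|e^N\|\le K\|a^0\| .
\]
The conditions also hold for the sequence started at $x^k$, so
$\|a^N\|\le K\|a^k\|$. Square this inequality and sum it over $0\le k\le N$,
and then over $N/2\le k\le N$. Lemma \ref{fejer} gives the other two
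assertions. $\Box$
\vskip 2mm

\textit{Proof of Theorem \ref{main}(a).} Put $\ell=\sigma L$, so that $\ell<1$
and $\gamma(1+\ell^2)<2$. Test \eqref{LS} accepts every stepsize not exceeding
$\mu/L$, so $\min\{\ell,\mu\varrho\}\le\alpha_kL\le\ell$. By Lemma \ref{disc},
$s_k=\gamma\rho_k\ge\gamma/2$. If $\rho_k<1$, then
$s_k\le\gamma(1+\ell^2)\hat\rho_k$, and otherwise $s_k=\gamma\hat\rho_k$. Thus
Condition \ref{c2} holds for a small $\delta$. It also holds for $s_k=1$,
because $1+\ell^2<2$. Apply Theorem \ref{upper}. $\Box$

\begin{remark}
\begin{itemize}
\item[{\rm(1)}] Theorem \ref{upper} covers all constant stepsizes with
\[
0<\alpha<1/L,\qquad 0<\tau<2\alpha/(1+\alpha^2L^2),
\]
including the choice $\tau=\alpha/2$ of {\rm\cite{DDJ}}. Let $F(x)=i\omega x$
on $\mathbb C=\mathbb R^2$. Then
\[
\|x^{k+1}\|^2=\big(1-\tau\omega^2(2\alpha-\tau(1+\alpha^2\omega^2))\big)\|x^k\|^2 .
\]
Taking $\omega=L$ shows that the range of $\tau$ cannot be enlarged. Taking
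$\omega=L/\sqrt N$ shows that the uniform rate $N^{-1/2}$ cannot be improved.
\item[{\rm(2)}] Let $\sigma L<1$ and $\gamma\in(0,2)$. Use $s_k=\gamma\rho_k$
when $\rho_k\ge1$, and $s_k=1$ otherwise. This safeguard needs no extra
evaluation of $F$ and satisfies Condition \ref{c2}, so it restores \eqref{rate}
for $C=\HH$.
\item[{\rm(3)}] If $F$ is $1/L$-cocoercive, for example the gradient of a
smooth convex function, and $\sigma L<1$, then $\ip{e^k}{a^k}\ge\|e^k\|^2$.
Hence $\rho_k\ge1$, and the safeguard is never active.
\end{itemize}
\end{remark}

\section{Counterexamples}\label{sec:low}

In this section we rescale $F$ so that $\sigma=1$, and we write $\ell$ for the
prescribed Lipschitz constant. Complex Hilbert spaces are regarded as real
ones, with the real part of the inner product. We prescribe an orbit and then
obtain $F$ from Lemma \ref{ext}.

The first ingredient is an orbit of a skew linear mapping with a small forcing
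term $\xi^k$. The forcing switches on faster and faster rotations, and each of
them increases the residual.

\begin{lemma}\label{orbit}
Let $s\in(0,2)$, $q\in(0,1]$, $\epsilon\in(0,1/16]$ and $N\ge1$. There are a
Euclidean space $\mathcal E$, a skew linear mapping $S$ on $\mathcal E$ with
$\|S\|\le\sqrt\epsilon$, and points $X^0,\dots,X^{N+1}$ with the following
properties. Put
\[
v^k=SX^k,\quad r_k=\|v^k\|,\quad Y^k=X^k-qv^k,\quad
\xi^k=\frac{X^k-X^{k+1}}s-SY^k .
\]
Then all $r_k$ are positive and, for $0\le k,m\le N$,
\begin{gather}
\|\xi^k\|\le K\epsilon r_k,\qquad|\ip{\xi^k}{X^m}|\le K\epsilon r_k^2,\label{xi}\\
r_N^2\ge c\,N^{-1+\log_2(1+\epsilon)}\|X^0\|^2 .\label{grow}
\end{gather}
Here $K$ depends only on $s$, and $c>0$ depends only on $\epsilon$.
\end{lemma}

\textit{Proof.} Let $j_0$ be the least integer with $2^{-j_0}\le\epsilon$, and
let $J\ge j_0$ be the least integer with $2^J\ge N$. The space $\mathcal E$ has
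complex coordinates indexed by $j_0\le j\le J$. Put
\[
\omega_j=2^{-j/2},\qquad S=\operatorname{diag}(i\omega_j),\qquad
P_j=1-si\omega_j(1-qi\omega_j).
\]
Since $1-4\omega_j^2\le|P_j|^2\le1+8\omega_j^2$, the numbers $|P_j|^n$ with
$|n|\le2^{j+1}$ lie between two positive absolute constants.

Let $g_J=1$ and $h_J\equiv1$. For $j<J$, define $g_j>0$ and $h_j$ by
\[
g_j^2=\epsilon\sum_{l>j}g_l^2,\qquad
h_j(k)=\min\{1,\max\{0,\,2-2^{-j}(N-k)\}\}.
\]
Set $X^k_j=2^{j/2}g_jh_j(k)P_j^{k-N}$. Then $|X^k_j|\le K2^{j/2}g_j$ for all
$k$. Also $r_k>0$, because $X_J^k\ne0$.

The $j$-th coordinate of $\xi^k$ is $(P_jX^k_j-X_j^{k+1})/s$. It vanishes
unless $j<J$ and $2^j<N-k\le2^{j+1}$, which happens for at most one $j$. For
this $j$ we have $|\xi^k_j|\le K2^{-j/2}g_j$. We also have $h_l(k)=1$ for all
$l>j$, so $g_j^2\le K\epsilon r_k^2$. This proves \eqref{xi}.

Finally, $r_N^2=\sum_jg_j^2=(1+\epsilon)^{J-j_0}$. Only the coordinates $J$ and
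$J-1$ of $X^0$ can be nonzero, so $\|X^0\|^2$ is at most an absolute constant
times $2^J$. Since $N\le2^J\le2^{j_0+1}N$, we obtain \eqref{grow}. $\Box$
\vskip 2mm

Below, $\epsilon$ is always the last parameter to be fixed, and it does not
depend on $N$. The constants in $O(\cdot)$ are independent of $\epsilon$, $N$
and the time indices. Lemma \ref{orbit} implies
\begin{equation}\label{near}
\frac{X^k-X^{k+1}}s=v^k+O(\sqrt\epsilon\,r_k),\qquad
v^{k+1}=v^k+O(\sqrt\epsilon\,r_k),
\end{equation}
and therefore $r_{k+1}=r_k+O(\sqrt\epsilon\,r_k)$.

By \eqref{xi}, the forcing violates monotonicity between times $k$ and $m$ by
only $O(\epsilon)(r_k^2+r_m^2)$. The second ingredient, a persistent
fluctuation, will make up for this. For a compact interval $I$ of positive
length, let $\mathcal W=L^2(I;\mathbb C)$ with normalized Lebesgue measure. For
$\eta>0$, put
\[
\chi(\phi)=e^{i\phi},\qquad\beta=\frac{1-\chi}{s},\qquad
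w^k=\eta r_k\chi^k\in\mathcal W,
\]
where $\chi^k$ is the $k$-th power of $\chi$. Since $|1-s\beta|=1$ pointwise,
we have
\begin{equation}\label{beta}
\ip1\beta=\frac s2\|\beta\|^2,\qquad\text{and by \eqref{near}}\qquad
\frac{w^k-w^{k+1}}s=\beta w^k+O(\sqrt\epsilon\,r_k).
\end{equation}

Both examples become finite-dimensional in the same way. Replace $\mathcal W$
by the real span of the $\mathcal W$-components of the prescribed points and
values, and compose $F$ with the corresponding orthogonal projection. This
preserves monotonicity, the Lipschitz bound, the solution and the prescribed
iterates.

\subsection{The Effect of the Stepsizes}

\textit{Proof of Theorem \ref{main}(b).}
\emph{Step 1: choice of the fluctuation.} Consider $P(z)=1-\gamma z(1-z)$ on
the open half-disc $\{\operatorname{Re}z>0,\ |z|<\ell\}$. We have $|P(z)|<1$
for small real $z>0$. If $\ell>1$, then $P(z)>1$ for $z\in(1,\ell)$. Otherwise
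$\ell>\ell^*$ means $\gamma(1+\ell^2)>2$, and then
\[
|P(i\ell)|^2=1+\gamma\ell^2\big(\gamma(1+\ell^2)-2\big)>1 .
\]
In either case the half-disc contains a point $z_0$ with $|P(z_0)|=1$, and
$z_0\ne1/2$ because $|P(1/2)|<1$. By the implicit function theorem, there are
an interval $I$ and $\kappa>0$ such that, for every $s$ near $\gamma$, some
continuous function $z$ on $I$ satisfies
\begin{equation}\label{z}
z(1-z)=\beta,\qquad\operatorname{Re}z\ge\kappa,\qquad|z|\le\ell-3\kappa .
\end{equation}
By \eqref{beta} and \eqref{z},
\[
\ip z\beta=\ip1\beta-\ip{1-z}{z(1-z)}\le\frac s2\|\beta\|^2 .
\]
Take $q=1$ and, for $s<\gamma q$, define $\eta>0$ by
\begin{equation}\label{eta}
\eta^2=\frac{\gamma q-s}{s\|\beta\|^2-\gamma\ip z\beta}.
\end{equation}
The denominator is at least $s(1-\gamma/2)\|\beta\|^2$, so $\eta\to0$ as
$s\uparrow\gamma q$. Fix $s$ so that $\eta\ell^2\le\mu/2$.

\emph{Step 2: separation.} There is $c_0>0$ such that
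\begin{equation}\label{sep}
\|rg-r'g'\|^2\ge c_0(r^2+r'^2)\qquad(r,r'\ge0)
\end{equation}
for any two different entries $g,g'$ of the list $\chi^k$, $(1-z)\chi^k$
($k\ge0$). To see this, note that the cosine of the angle between two entries
depends only on their types and on the difference $n$ of the exponents. It
tends to zero as $|n|\to\infty$ by the Riemann--Lebesgue lemma. So it suffices
to check that no entry is a positive multiple of another. This is clear for
entries of the same type. If $1-z=t\chi^n$ with $t>0$, then \eqref{z} gives
$st\chi^n(1-t\chi^n)=1-\chi$ on $I$. This contradicts the linear independence
of the powers of $\chi$.

\emph{Step 3: the orbit.} In $\HH=\mathcal E\times\mathcal W$ put
$x^k=(X^k,w^k)$ for $k\le N+1$. For $k\le N$, put
\[
a^k=(v^k,(z+t_k\beta)w^k),\qquad y^k=x^k-a^k,\qquad b^k=\frac{x^k-x^{k+1}}s,
\]
with real numbers $t_k$ to be chosen. We want $F(x^k)=a^k$, $F(y^k)=b^k$ and
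$F(0)=0$. In that case $d^k=b^k$ for $\alpha_k=1$. By \eqref{near} and
\eqref{beta}, $b^k=(v^k,\beta w^k)+O(\sqrt\epsilon\,r_k)$. Hence
\begin{equation}\label{tune}
\begin{aligned}
\frac{\gamma\ip{x^k-y^k}{d^k}-s\|d^k\|^2}{r_k^2}
={}&\gamma q-s-\eta^2\big(s\|\beta\|^2-\gamma\ip z\beta\big)+O(\sqrt\epsilon)\\
&+t_k\big(\gamma\eta^2\|\beta\|^2+O(\sqrt\epsilon)\big),
\end{aligned}
\end{equation}
where the error terms do not involve $t_k$. By \eqref{eta}, for small
$\epsilon$ this vanishes at some $t_k=O(\sqrt\epsilon)$. With that choice,
$\gamma\rho_k=s$ exactly. Since $z-\beta=z^2$, we also have
\[
\|a^k-b^k\|\le(\eta\ell^2+O(\sqrt\epsilon))r_k\le\mu r_k\le\mu\|a^k\| .
\]
So the line search accepts its first trial $\alpha_k=1$, and Algorithm
\ref{MSEM} generates the prescribed points.

\emph{Step 4: the mapping.} The linear mapping $Z(X,w)=(SX,(z-\kappa)w)$ is
monotone, and its norm is at most $\ell-2\kappa$ for small $\epsilon$. Let
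$G=F-Z$ on the prescribed points. At a point $(X,w)\in\{x^k,y^k\}$ we have
\[
G(X,w)=(\xi,\kappa w+\zeta),\qquad\zeta=O(\sqrt\epsilon\,r_k),
\]
where $\xi=0$ at $x^k$ and $\xi=\xi^k$ at $y^k$. We count the origin as a
further prescribed point, with $r=0$ and $G=0$. For two prescribed points with
time indices $k$ and $m$, the quantity \eqref{Phi} is
\[
\Phi=\kappa^2\|\Delta w\|^2-\|\Delta\zeta\|^2
+2\kappa\ip{\Delta\xi}{\Delta X}-\|\Delta\xi\|^2 .
\]
By \eqref{xi} and $Y^m=X^m-qv^m$, the last three terms are
$O(\epsilon)(r_k^2+r_m^2)$. By \eqref{sep} and $t_k,t_m=O(\sqrt\epsilon)$,
\[
\|\Delta w\|^2\ge(c_0\eta^2-O(\sqrt\epsilon))(r_k^2+r_m^2).
\]
So for small $\epsilon$ the prescribed points are distinct and $\Phi>0$. Extend
$G$ by Lemma \ref{ext}. Then $F=Z+G$ is monotone and $\ell$-Lipschitz, and it
takes the prescribed values.

Finally, $x^*=0$ is a solution, $\|x^0\|=O(\|X^0\|)$, and
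$\|a^N\|,\|b^N\|\ge r_N/2$. Thus \eqref{grow} gives \eqref{slow} with
$\vartheta=\frac12\log_2(1+\epsilon)$.

For the subgradient extragradient method there is no condition on $\rho_k$.
The same proof applies with $\gamma=s=1$, $t_k=0$ and $\eta=\mu/(2\ell^2)$,
omitting \eqref{eta} and \eqref{tune}. $\Box$

\subsection{The Effect of the Half-Space}

With constraints, $y^k$ lies in $C$ while $x^k$ may stay outside. The mapping
$F$ can then act on the fluctuation differently at the two points, and this
sustains the fluctuation for every stepsize.
\vskip 2mm

\textit{Proof of Theorem \ref{main}(c).}
\emph{Step 1: parameters.} Put
\[
\kappa=\frac{\min\{\ell,\mu\}}4,\quad\nu=\frac\kappa{1-\kappa+\kappa^2},\quad
q=1-\kappa\nu,\quad z=\kappa+\frac{i\kappa}2,\quad z'=\frac\beta{1-z}.
\]
Then $q\in(0,1)$ and $\kappa q=(1-\kappa)\nu$. We have
\[
\operatorname{Re}\frac1{z'(\phi)}
=\frac s2\Big(1-\kappa+\frac\kappa2\cot\frac\phi2\Big)\to+\infty
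\qquad(\phi\downarrow0),
\]
and $\operatorname{Re}(1/z')>1/(2\kappa)$ is equivalent to
$|z'-\kappa|<\kappa$. We may therefore choose $I\subset(0,\pi)$ and
$\kappa'\in[\kappa/2,\kappa)$ so that, for all $s$ near $\gamma q$,
\begin{equation}\label{kk}
|z-\kappa|\le\kappa',\qquad|z'-\kappa|\le\kappa'\ \text{ on }I .
\end{equation}
In particular $\operatorname{Re}z'>0$, so again
$\ip z\beta=\ip1\beta-\ip{1-z}{z'(1-z)}\le\frac s2\|\beta\|^2$. Define $\eta$
by \eqref{eta}, and fix $s<\gamma q$ so close to $\gamma q$ that
\begin{equation}\label{small}
16\kappa^2\eta^2\le\nu^2D,\qquad\text{where }D=\kappa^2-\kappa'^2 .
\end{equation}

\emph{Step 2: the orbit.} Let
$\HH=\mathcal E\times\mathcal W\times\mathcal E\times\mathbb R$ and
$C=\mathcal E\times\mathcal W\times\{0\}\times\{0\}$. Put $\psi_0=0$ and
$\psi_{k+1}=-\kappa\nu\ip{Y^k}{v^{k+1}}/M$, where $M>0$ is so large that
$|\psi_k|\le\sqrt\epsilon\,r_k$ for $k\le N+1$. Define
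\begin{gather*}
x^k=(X^k,w^k,-\nu v^k,\psi_k),\qquad
y^k=(Y^k,(1-z-t_k\beta)w^k,0,0),\\
n^k=(0,0,\kappa Y^k,-M),\qquad d^k=\frac{x^k-x^{k+1}}s,\\
a^k=x^k-y^k-n^k,\qquad b^k=d^k-n^k .
\end{gather*}
We want $F(x^k)=a^k$, $F(y^k)=b^k$ and $F(0)=(0,0,0,M)$. Then $x^*=0$ solves
\eqref{VI}.

With $\alpha_k=1$ these data follow Algorithm \ref{MSEM}. Indeed, $n^k\perp C$
gives $P_C(x^k-a^k)=y^k$, and $d^k=x^k-y^k-(a^k-b^k)$. Since
$d^k=(v^k,\beta w^k,0,0)+O(\sqrt\epsilon\,r_k)$, formula \eqref{tune} holds
again, and we choose $t_k=O(\sqrt\epsilon)$ with $\gamma\rho_k=s$. The
half-space $T_k$ has outer normal $n^k$, and by the choice of $\psi_{k+1}$ its
boundary contains $x^{k+1}$. Hence
\[
P_{T_k}(x^k-sb^k)=P_{T_k}(x^{k+1}+sn^k)=x^{k+1}.
\]

\emph{Step 3: the mapping.} Let
\[
Z(X,w,U,\psi)=(SX+\kappa U,\ 0,\ -\kappa X,\ M).
\]
The linear part of $Z$ is skew, and its norm is at most $2\kappa$ for small
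$\epsilon$. Using $\kappa q=(1-\kappa)\nu$, we find that $G=F-Z$ must satisfy
$G(0)=0$ and
\[
G(x^k)\approx(0,\ zw^k,\ -\kappa\nu v^k,\ 0),\qquad
G(y^k)\approx(\xi^k,\ z'(1-z)w^k,\ 0,\ 0).
\]
Here the first components are exact, and the others hold up to
$O(\sqrt\epsilon\,r_k)$.

For two prescribed points with time indices $k$ and $m$, split $\Phi$ into the
contributions of the four components. The first contribution is
$O(\epsilon)(r_k^2+r_m^2)$ by \eqref{xi}. In the other components, the points
and the values of $G$ at time $k$ have norm $O(r_k)$. So we may set
$t_k=\psi_k=0$ and ignore the errors in $G$, and likewise at time $m$, at a
cost of $O(\sqrt\epsilon)(r_k^2+r_m^2)$. After this, the fourth component
contributes nothing and the third contributes $\kappa^2\|\Delta U\|^2\ge0$.
There are two cases.

Suppose that both points are $x$-iterates, or both are $y$-iterates, or one is
the origin. By \eqref{kk}, the second component contributes at least
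$D\|\Delta w\|^2$. This is at least a fixed positive multiple of
$r_k^2+r_m^2$, by \eqref{sep} for entries of the same type, whose proof applies
to any interval $I$.

Suppose that the points are $x^k$ and $y^m$. Put $A=\|w^k\|=\eta r_k$ and
$B=\|(1-z)w^m\|=|1-z|\eta r_m$. By \eqref{kk}, the second component contributes
at least
\[
\kappa^2(B-A)^2-\kappa'^2(A+B)^2\ge DB^2-4\kappa^2AB
\ge\frac D2B^2-\frac{8\kappa^4}{D}A^2 .
\]
The third contributes $\kappa^2\nu^2r_k^2$. By \eqref{small}, the sum is at
least $\frac12DB^2+\frac12\kappa^2\nu^2r_k^2$.

In both cases $\Phi>0$ for small $\epsilon$. By Lemma \ref{ext}, $F=Z+G$
extends to a monotone mapping with Lipschitz constant
$4\kappa=\min\{\ell,\mu\}$. In particular, \eqref{LS} accepts $\alpha_k=1$.
Since $\|x^0\|=O(\|X^0\|)$ and
\[
R(x^N)=\|x^N-y^N\|\ge qr_N,\qquad R(y^N)=\|P_Cb^N\|\ge r_N/2,
\]
inequality \eqref{grow} gives \eqref{slow}.

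For the subgradient extragradient method, take $s=1$ and $t_k=0$, choose $I$
and $\kappa'$ so that \eqref{kk} holds for $s=1$, and take any $\eta>0$
satisfying \eqref{small}. $\Box$

\section{Final Remarks}\label{sec:fin}

The two modifications in Algorithm \ref{MSEM} affect the last iterate
differently. Without constraints, the adaptive second stepsize preserves the
rate $N^{-1/2}$ below an explicit threshold and loses it above that threshold.
The half-space loses the rate for all parameters. For $C=\HH$ and $s_k=1$,
Theorem \ref{main}(b) also shows that the test \eqref{LS} alone does not
preserve the last-iterate rate of the classical extragradient method.

These are worst-case statements: the examples depend on $N$, and their
dimension grows with $N$. We have not optimized the constant in Theorem
\ref{upper} or the exponent $\vartheta$. The exact exponents and the boundary
case $\sigma L=\ell^*$ remain open. So does the extension of Theorem
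\ref{upper} to constrained problems when the second step projects onto $C$
itself.

\end{document}
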